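\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,comma]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\ave}{ave}
\DeclareMathOperator*{\med}{med}
\newcommand{\err}{\mathcal{E}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hd}{\widehat{d}}
\newcommand{\se}{\sigma_\varepsilon}
\newcommand{\sa}{\sigma_\alpha}
\newcommand{\sn}{\sigma_\nu}

\title{Cell Outliers versus Block Outliers in Random Effects Panel Data Models: Minimax Error and the Price of Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outliers in a panel may occupy single cells or whole cross-sectional units, and robust estimators are meant to handle both without being told which kind is present. We determine how far this is possible in the balanced normal random effects model with $N$ units, $T$ periods and a fixed number of regressors, under a small-ball condition on the design. Suppose that a small fraction $p$ of the cells and a small fraction $q$ of the units are replaced arbitrarily. Up to constants, the minimax error for a linear combination of the coefficients is its generalized least squares standard error with the variance components inflated to $\se^2(1+Nq^2+NTp^2)$ and $\sa^2(1+Nq^2+Np^2)$. In general, no single estimator attains this error for both kinds of outliers. We find the order of the unavoidable loss for every such design, provided that $N$ exceeds a large multiple of the design effect $D=1+(T-1)\rho$, where $\rho$ is the intraclass correlation. The largest loss is of order $D^{1/4}$ and occurs for slowly varying regressors. A depth-based estimator that knows neither $p$, $q$ nor the variance components never loses more than this order. For randomly placed outliers whose law may depend on the design, the loss is unbounded already at $T=3$, as $\sa/\se$ and $N$ grow.
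\end{abstract}

\noindent{\bf Keywords:} Adaptation; Block-concentrated outliers; Minimax error; Panel data; Random effects; Regression depth.

\section{Introduction}

A panel carries two kinds of information about a regression coefficient: variation within the cross-sectional units and variation between them. In the random effects model, the generalized least squares (GLS) estimator combines the two in the best way. A panel is also exposed to two kinds of outliers, which \cite{Bramati2007} distinguished as outlying cells and outlying blocks. The analyst rarely knows which kind is present.

Much of the robust panel literature therefore looks for one estimator that performs well in either case. \cite{Bramati2007} and \cite{Aquaro2013} constructed high breakdown estimators for fixed effects, and \cite{Beyaztas2020} used weighted likelihood. For random effects, \cite{Mandal2021} proposed a minimum density power divergence estimator with a data-driven tuning parameter. In their simulations it resisted both random and concentrated contamination, while weighted likelihood resisted only the first. Composite estimators pursue the same goal in mixed and multivariate models \citep{Agostinelli2016,Ghosh2026}. These methods are supported by breakdown points, influence functions, limit laws and simulations. To our knowledge, two basic questions have remained open. What is the smallest error that can be achieved under both kinds of outliers? Can one estimator achieve it without knowing the contamination?

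The closest optimality results concern data that arrive in batches. \cite{Qiao2018} showed, for discrete distributions, that the effect of corrupted batches decreases as the square root of the batch size. \cite{Tian2026} obtained nearly minimax rates for heterogeneous tasks of which some are entirely corrupted. \cite{Aliakbarpour2026} allowed corrupted batches and corrupted single observations together, for the mean of a distribution with bounded covariance. Their rate is a sum of separate terms for the two kinds of corruption. Concerning adaptation, \cite{Jain2022} showed that a single unknown contamination level costs only a constant factor. They also observed that this can fail with two unknown parameters. In their statistical example, as in that of \cite{Liu2019}, the second unknown is a feature of the clean distribution, namely its variance or its smoothness.

In this study, we answer both questions for the balanced normal random effects model. We assume small contamination fractions and a small-ball condition on the clean design. For a fixed number of regressors, the answers are sharp up to constants that do not depend on $N$, $T$ or the variance components.

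First, the minimax error is a GLS standard error with inflated variance components (Theorems \ref{thm:upper} and \ref{thm:lower}). The upper bound allows leverage points, while the lower bound uses vertical outliers only.

Second, the two kinds of outliers interact. Cell outliers do most harm to the within variation and block outliers to the between variation. Either kind alone may leave a useful source of information nearly intact, so that together they cause much more error than the sum of their separate effects. This rules out adaptation in general, even if everything in the clean model except $\beta$ is known. When $N$ is large relative to the design effect $D$, Theorem \ref{thm:price} gives the price of adaptation for every design and every linear combination of the coefficients. Its largest order is $D^{1/4}$. The obstruction does not need an adversary who sees the data: Theorem \ref{thm:random} exhibits it for randomly placed outliers in panels with as few as three periods.

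Several ingredients are borrowed. Our criterion is built from the regression depth of \cite{Rousseeuw1999}, which is rate optimal for independent observations \citep{Gao2020}. Pairwise differences were used for robust panel estimation by \cite{Aquaro2013}, and the design condition follows \cite{Mendelson2015}. The lower bounds are two-point arguments in the manner of \cite{Chen2018}. Adding a bias term to a variance before weighting is familiar from misspecified moment models \citep{Armstrong2021}.

Section \ref{sec:model} sets out the model and the contamination, and Section \ref{sec:est} defines the estimator. The theorems are stated in Section \ref{sec:theory} and illustrated in Section \ref{sec:examples}. Section \ref{sec:concl} concludes, and the Appendix contains all proofs.

\section{Linear Panel Data Models with Outliers}\label{sec:model}

The clean data follow
\begin{equation}
y_{it}=x_{it}^\top\beta+\nu_{it},\qquad \nu_{it}=\alpha_i+\varepsilon_{it},\qquad i=1,\dots,N;\ t=1,\dots,T,
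\end{equation}
where $T\ge2$, $\beta\in\mathbb R^K$, and the variables $\alpha_i\sim N(0,\sa^2)$ and $\varepsilon_{it}\sim N(0,\se^2)$ are independent, with $\sa\ge 0$ and $\se>0$. The $NT\times K$ design matrix $X$ is nonrandom and has full column rank. Its $T\times K$ block for unit $i$ is $x_i$, and $\bar x_i=T^{-1}\sum_t x_{it}$. We put
\[
\sn^2=\sa^2+\se^2,\qquad \rho=\sa^2/\sn^2,\qquad D=1+(T-1)\rho,\qquad d=\sqrt{D/T}.
\]
The index $k\in\{w,o\}$ stands for ``within'' and ``overall'', and we set $d_w=T^{-1/2}$ and $d_o=d$.

A {\it $(p,q)$-contamination} replaces all the data of at most $qN$ units, and at most $pNT$ further cells $(x_{it},y_{it})$, by arbitrary values. It may be randomized and may depend on the parameters and the clean data. Thus $(p,0)$ describes cell outliers in any position, and $(0,q)$ describes block outliers.

Fix $\lambda\in\mathbb R^K\setminus\{0\}$. We measure the error of an estimator of $\lambda^\top\beta$ by
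\begin{equation}\label{eq:err}
\err(\hb;p,q)=\inf\Big\{z\ge0:\ \sup P\big(|\lambda^\top(\hb-\beta)|>z\big)\le 1/4\Big\},
\end{equation}
where the supremum is over all $\beta$ and all $(p,q)$-contaminations. With $e_T$ the vector of ones, our benchmark is
\begin{equation}
\begin{split}
\Omega_{p,q}&=\se^2(1+Nq^2+NTp^2)I_T+\sa^2(1+Nq^2+Np^2)e_Te_T^\top,\\
R(p,q)^2&=\lambda^\top\Big(\sum_{i=1}^N x_i^\top\Omega_{p,q}^{-1}x_i\Big)^{-1}\lambda .
\end{split}
\end{equation}
Here $\Omega=\Omega_{0,0}$ is the covariance matrix of $\nu_i=(\nu_{i1},\dots,\nu_{iT})^\top$, and $R(0,0)$ is the GLS standard error. Define
\[
W=\frac{1}{NT\se^2}\sum_{i,t}(x_{it}-\bar x_i)(x_{it}-\bar x_i)^\top,\qquad B=\frac{1}{N\sn^2}\sum_i\bar x_i\bar x_i^\top .
\]
Diagonalizing $\Omega_{p,q}$ along $e_T$ and its orthogonal complement gives
\begin{equation}\label{eq:R}
R(p,q)^2=\lambda^\top\Big(\frac{W}{\varrho_w^2}+\frac{B}{\varrho_o^2}\Big)^{-1}\lambda,\qquad \varrho_k^2=p^2+\Big(q^2+\frac1N\Big)d_k^2 .
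\end{equation}

\section{A Two-Level Depth Criterion}\label{sec:est}

We view each unit as a collection of rows $(a_{ij},z_{ij})$ in two ways. For $k=o$, the rows are the $T$ cells $(x_{it},y_{it})$. For $k=w$, they are the $T(T-1)$ differences $(x_{it}-x_{it'},\,y_{it}-y_{it'})$ with $t\ne t'$. In clean data, the row errors $\xi_{ij}=z_{ij}-a_{ij}^\top\beta$ are $N(0,\sigma_k^2)$, where $\sigma_o=\sn$ and $\sigma_w=\sqrt2\,\se$. Writing ``ave'' for an arithmetic mean, we define from the clean rows the seminorms
\[
\|v\|_k^2=\ave_{i,j}\,(a_{ij}^\top v)^2/\sigma_k^2 .
\]
They satisfy
\begin{equation}\label{eq:norms}
\|v\|_w^2=\tfrac{T}{T-1}\,v^\top Wv,\qquad v^\top Bv\le\|v\|_o^2\le v^\top(W+B)v .
\end{equation}

Everything else in this section is computed from the observed data. For a candidate $b$ and a direction $v$, let
\begin{equation}
\begin{split}
U_i^k(v,b)&=\ave_j\ \sgn(a_{ij}^\top v)\sgn(z_{ij}-a_{ij}^\top b),\\
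\Delta_k(b;l)&=\max_{v\in\mathbb R^K}\ \ave_i\ \psi_l\{U_i^k(v,b)\},
\end{split}
\end{equation}
where $\sgn(0)=0$ and $\psi_l(z)=\max\{-l,\min(z,l)\}$ is Huber's function. The signs limit the effect of a cell, and $\psi_l$ limits the effect of a unit. For $l\ge1$, minimizing $\Delta_k$ essentially maximizes regression depth.

A small $l$ protects against block outliers but lets cell outliers saturate $\psi_l$, so we combine many values of $l$. Call a number dyadic if it is an integer power of 2. Fix a large constant $A$. Given a scale $\hd_k$, let $s_k$ be the smallest dyadic number that is at least $A\hd_k$, and put
\begin{equation}
Q_k(b)=\max_{l\ge s_k,\ l\text{ dyadic}}\Big\{\Delta_k(b;l)-\frac{l-s_k}{A}\Big\}\in[0,1].
\end{equation}
We take $\hd_w=T^{-1/2}$, which defines $Q_w$. We then take $\hd_o=\hd$, where
\begin{equation}\label{eq:dhat}
\hd=T^{-1/2}+\min_b\Big\{Q_w(b)+\med_i|S_i(b)|\Big\},\qquad S_i(b)=\ave_t\ \sgn(y_{it}-x_{it}^\top b),
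\end{equation}
and med denotes the lower median. Note that $T^{-1/2}\le\hd\le3$.

For a weight $r\ge1$, our estimator $\hb_r$ is a measurable minimizer of
\begin{equation}
\Psi_r(b)=\max\Big\{Q_w(b),\ \ Q_o(b)/r,\ \ Q_o(b)-\hd/A\Big\}.
\end{equation}
A large $r$ places more trust in the within variation. The third term prevents breakdown when $r$ is large. All these criteria depend on $(v,b)$ only through the signs of $O(NT^2)$ affine functions. Hence the extrema are attained, and for fixed $K$ they can be found in polynomial time by enumeration.

\section{Minimax Error and Adaptation}\label{sec:theory}

The upper bounds use one assumption on the clean design.
\begin{enumerate}
\item[(A1)] There is $\kappa\in(0,1]$ such that, for $k=w,o$ and every $v$, at least a fraction $\kappa$ of the rows $(i,j)$ satisfy $|a_{ij}^\top v|\ge\kappa\sigma_k\|v\|_k$.
\end{enumerate}
The assumption says that the information is not carried by a few rows. It allows an intercept, time-invariant regressors and serial dependence in the regressors, and it does not restrict the size of $W$ relative to $B$. A dummy for a single period forces $\kappa\le1/T$, so for such designs our constants depend on $T$.

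\begin{theorem}\label{thm:upper}
Assume (A1). There is $A_0$, depending only on $\kappa$, such that for every $A\ge A_0$ there are $c_0\in(0,1)$ and $C$, depending only on $\kappa$ and $A$, with the following property. Let $u\ge1$ and $h=q+\sqrt{(K+u)/N}$, and suppose that $p\le c_0$ and $h\le c_0$. Then each statement below holds with probability at least $1-8e^{-u}$, simultaneously for all $(p,q)$-contaminations and all $\lambda$.
\begin{enumerate}
\item[(i)] For a nonrandom $r\in[1,\sqrt D]$,
\[
\|\hb_r-\beta\|_w\le C(p+hd/r),\qquad \|\hb_r-\beta\|_o\le C(rp+hd).
\]
\item[(ii)] For $r=(p+h\hd)/(p+hT^{-1/2})$, we have $|\lambda^\top(\hb_r-\beta)|\le C\,R(p,h)$.
\item[(iii)] For $r=(T\hd^{\,2})^{1/4}$, we have $|\lambda^\top(\hb_r-\beta)|\le C\,D^{1/4}R(p,h)$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:upper}. \end{proof}

Neither (ii) nor (iii) uses the variance components, and (iii) does not use $p$, $q$ or $u$. From now on we take $A=A_0$. In the lower bounds, and in infima over estimators, the estimator may know the clean design and the variance components.

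\begin{theorem}\label{thm:lower}
For every design of full column rank, all $p,q\in[0,1]$ and every estimator $\hb$,
\[
\err(\hb;p,q)\ \ge\ \max\{\err(\hb;p,0),\ \err(\hb;0,q)\}\ \ge\ R(p,q)/10 .
\]
This remains true if only the responses may be replaced.
\end{theorem}
\begin{proof} See Appendix \ref{app:lower}. \end{proof}

Take $u=4$ in Theorem \ref{thm:upper}(ii). Under (A1), for $p,q\le c_0/2$ and $N\ge CK$, the two theorems and \eqref{eq:R} give
\begin{equation}\label{eq:minimax}
R(p,q)/10\ \le\ \inf_{\hb}\err(\hb;p,q)\ \le\ C\sqrt K\,R(p,q).
\end{equation}
The factor $\sqrt K$ comes from the sampling error alone. It can be dropped if $q^2\ge K/N$ or $p^2\ge Kd^2/N$.

\subsection{The Price of Adaptation}

Theorem \ref{thm:lower} says more than \eqref{eq:minimax}. Every estimator suffers the joint error $R(p,q)$, up to a constant, under one of the two {\it pure} kinds of outliers. To quantify the consequence, let
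\[
L(\hb)=\sup_{0\le p,q\le c_0/2}\frac{\err(\hb;p,q)}{R(p,q)}
\]
be the loss from not knowing the contamination, and define
\begin{equation}
g(r)^2=\lambda^\top(W+B/r^2)^{-1}\lambda,\qquad r_\lambda=\frac{\sqrt D\,g(1)}{g(\sqrt D)},\qquad \Pi=\frac{g(r_\lambda)}{g(1)} .
\end{equation}
We will also use the following design with one slowly varying regressor:
\begin{equation}\label{eq:design}
K=1,\qquad x_{it}=(-1)^i\{1+\eta(-1)^t\},\qquad 0<\eta\le1 .
\end{equation}
It satisfies (A1) with $\kappa=1/3$, because in each view at least a third of the rows attain the largest value of $|a_{ij}|$.

\begin{theorem}\label{thm:price}
Assume (A1). There is $C$, depending only on $\kappa$, such that the following hold whenever $N\ge CKD$.
\begin{enumerate}
\item[(i)] The price of adaptation is
\[
\Pi/15\ \le\ \inf_{\hb}L(\hb)\ \le\ C\sqrt K\,\Pi .
\]
\item[(ii)] There are $p,q\le c_0/2$ such that $R(p,q)\ge(\Pi/\sqrt2)\max\{R(p,0),R(0,q)\}$ and every estimator satisfies
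\[
\max\Big\{\frac{\err(\hb;p,0)}{R(p,0)},\ \frac{\err(\hb;0,q)}{R(0,q)}\Big\}\ge\frac{\Pi}{15}.
\]
\item[(iii)] We always have $1\le\Pi\le D^{1/4}$, and the estimator of Theorem \ref{thm:upper}(iii) has $L\le C\sqrt K\,D^{1/4}$. For all $T$, $\sa$ and $\se$, some design of the form \eqref{eq:design} has $\Pi^2=(1+\sqrt D)/2$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:price}. \end{proof}

\begin{remark}
In the hardest case, the observed panel is close in law to a normal panel with mean $x_{it}^\top(\beta+\delta)-\bar x_i^\top\delta$. This is the correlated effects model of \cite{Mundlak1978}, with within slope $\beta+\delta$ and between slope $\beta$. The analyst may well see that the two slopes differ. But the difference can be produced by cell outliers, in which case the between slope is right, or by block outliers, in which case the within slope is right. No test separates these two explanations reliably, and so no data-driven tuning rule avoids the loss.
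\end{remark}

\subsection{Randomly Placed Outliers}

The first two simulation schemes of \cite{Mandal2021} place vertical outliers at random. We consider the same placements with unrestricted outlier laws.
\begin{enumerate}
\item[I.] Each $\varepsilon_{it}$ is replaced, with probability $p$, by a draw from a law $G_{it}$.
\item[II.] Each vector $\nu_i$ is replaced, with probability $q$, by a draw from a law $G_i$.
\end{enumerate}
All selections and draws are independent of one another and of the clean data. The laws may vary with the position, and hence with the regressors. Define $\err_{\rm I}$ and $\err_{\rm II}$ as in \eqref{eq:err}, with the supremum over $\beta$ and these laws. Let $\Gamma=1+T\sa^2/\se^2$, the condition number of $\Omega$.

\begin{theorem}\label{thm:random}
There are absolute constants $c,C>0$ with the following property. Let $T\ge3$ and $N\ge CT\Gamma^3$. Take the design \eqref{eq:design} with $\eta=\Gamma^{-1/4}/2$, and let $q=c/\Gamma$ and $p=\eta q\sqrt{\Gamma/T}$. Then
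\[
\inf_{\hb}\err_{\rm I}(\hb)\le Cp\se,\qquad \inf_{\hb}\err_{\rm II}(\hb)\le Cp\se,
\]
for $\lambda=1$, whereas
\[
\inf_{\hb}\max\{\err_{\rm I}(\hb),\err_{\rm II}(\hb)\}\ \ge\ \frac{\Gamma^{1/4}}{3\sqrt{\log(NT)}}\ p\se .
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:random}. \end{proof}

With $N$ of order $T\Gamma^3$, the loss tends to infinity with $\sa/\se$ even for $T=3$. This does not conflict with Theorem \ref{thm:price}(iii). An estimator designed for Scheme I can exploit the fact that outliers seldom fill most of a unit, so its error can be smaller than $R(p,0)$.

\subsection{Efficiency in Pure Data}

In contrast with adaptation to the kind of outliers, efficiency at the clean model is cheap. A standard pre-test provides it. Given any estimator $\hb^\circ$, let $\widetilde\beta=\hb^\circ$ if $Q_k(\hb^\circ)\le\hd_k\sqrt{(K+u)/N}$ for both $k$, and let $\widetilde\beta=\hb_r$ otherwise.

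\begin{corollary}\label{cor:eff}
Theorem \ref{thm:upper} holds with $\widetilde\beta$ in place of $\hb_r$. Moreover, suppose that the data are clean, that (A1) holds with $\kappa$ and $K$ fixed, and that $u\to\infty$ and $u/N\to0$. If $\|\hb^\circ-\beta\|_k=O_p(d_k/\sqrt N)$ for both $k$, then $P(\widetilde\beta=\hb^\circ)\to1$. This applies to the GLS estimator and to any asymptotically equivalent feasible version of it.
\end{corollary}
\begin{proof} See Appendix \ref{app:eff}. \end{proof}

\section{Examples}\label{sec:examples}

Let $K=1$, $\lambda=1$, $\bar q=q+N^{-1/2}$ and $\vartheta=\sqrt{B/W}$. Up to absolute constants,
\[
R(p,q)\asymp\min\Big\{\frac{p+\bar q/\sqrt T}{\sqrt W},\ \frac{p+\bar q\,d}{\sqrt B}\Big\},\qquad
\Pi\asymp\max\Big\{1,\ \min\Big(\vartheta,\frac{\sqrt D}{\vartheta}\Big)\Big\}.
\]
If the regressor varies freely over time ($\vartheta\lesssim1$), the within variation is the better source under either kind of outliers. If it is nearly time-invariant ($\vartheta\gtrsim\sqrt D$), the between variation is the better source. In both cases adaptation costs only a constant. The simulations of \cite{Mandal2021} use an intercept and regressors drawn afresh in each period, which are of these two favorable types.

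Slowly varying regressors lie in between. They are also the regressors for which the within transformation magnifies measurement error \citep{Griliches1986}. For instance, let $\sa=\se=1$, $\eta=T^{-1/4}$ in \eqref{eq:design}, $p=qT^{-1/4}$, and let $N$ be large. Each kind of outliers alone has minimax error of order $qT^{-1/4}$, which vanishes in long panels. Together they have minimax error of order $q$, which does not. By Theorem \ref{thm:lower}, no estimator has vanishing error under both pure kinds.

\section{Conclusions}\label{sec:concl}

For balanced normal random effects panels satisfying (A1), with small contamination fractions and fixed $K$, the best achievable error is of the order of a GLS standard error with inflated variance components. The right balance of within and between variation depends on the kind of outliers, and the data need not reveal it. In the worst case this costs the fourth root of the design effect.

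Our results concern orders of magnitude. The constants have not been optimized, and the estimator is meant as a theoretical benchmark. We have not treated estimation of the variance components themselves, and Theorem \ref{thm:random} gives only a lower bound on the price under random placement.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{equation}{subsection}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. We put $c_1=\kappa^2\phi(1)$ and $h_0=\sqrt{(K+u)/N}$, so that $h=q+h_0$. Unnumbered constants may change from line to line.

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We use two lemmas, proved in Appendices \ref{app:crit} and \ref{app:scale}. Both assume (A1), $A\ge1024/c_1$ and $C_1Ah\le1$, where $C_1\ge1$ is a sufficiently large absolute constant. Their constants do not depend on $A$, and their events depend only on the clean data.

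\begin{lemma}\label{lem:crit}
For each $k$ there is an event $E_k$, and for each $\tau\in(0,1]$ an event $E_k(\tau)$, each of probability at least $1-e^{-u}$, with the following property. Let $C_*\ge0$, and consider any $(p,q)$-contaminated panel for which
\begin{equation}\label{eq:floor}
64\,d_k\le\max(s_k,\ C_*p).
\end{equation}
Then, with $C_2$ depending only on $\kappa$ and $C_*$:
\begin{enumerate}
\item[(a)] on $E_k$, we have $Q_k(\beta)\le C_2(p+s_kh)$;
\item[(b)] on $E_k\cap E_k(\tau)$, if $\tau\ge C_2(p+s_kh)$, then $Q_k(b)\ge c_1\tau/2$ for all $b$ with $\|b-\beta\|_k\ge\tau$.
\end{enumerate}
\end{lemma}

Condition \eqref{eq:floor} always holds for $k=w$, with $C_*=0$.

\begin{lemma}\label{lem:scale}
There are $c_2,C>0$, depending only on $\kappa$, and an event of probability at least $1-4e^{-u}$, such that on its intersection with $E_w$ every $(p,q)$-contaminated panel satisfies
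\[
c_2d-p\ \le\ \hd\ \le\ C(d+p).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $A_0=\max(1024/c_1,128/c_2)$. We work on $E_w$, $E_o$ and the event of Lemma \ref{lem:scale}. Constants may now depend on $A$, and $c_0$ is taken small enough at each of finitely many steps.

If $p\le c_2d/2$, then $s_o\ge A\hd\ge64d$. Otherwise $64d\le128p/c_2$. So \eqref{eq:floor} holds for $k=o$ with $C_*=128/c_2$.

Put $\omega_k=p+hd_k$, and note that $\omega_w\le\omega_o\le\sqrt D\,\omega_w$. Since $s_k\le2A\hd_k$, the lemmas give $p+s_kh\le C\omega_k$ and $Q_k(\beta)\le C\omega_k$. They also give
\[
Q_o(\beta)-\hd/A\le C_2p+\hd\,(2C_2Ah-1/A)\le C_2p .
\]
Hence $\Psi_r(\hb_r)\le\Psi_r(\beta)\le C\max(\omega_w,\omega_o/r)$ for every $r\ge1$, random or not. From the three terms of $\Psi_r$ we get
\begin{equation}\label{eq:Qbound}
\begin{split}
Q_w(\hb_r)&\le C\max(\omega_w,\omega_o/r),\\
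Q_o(\hb_r)&\le C\min\{\max(r\omega_w,\omega_o),\ p+d\},
\end{split}
\end{equation}
and also $Q_k(\hb_r)\le Cc_0+3/A<c_1/2$ for both $k$.

In each of the three cases we now find nonrandom numbers $\bar\omega_k\ge\omega_k$ with $Q_k(\hb_r)\le C\bar\omega_k$.

In case (i), $d/r\ge T^{-1/2}$, so \eqref{eq:Qbound} allows $\bar\omega_w=p+hd/r$ and $\bar\omega_o=r\bar\omega_w$.

In case (ii), Lemma \ref{lem:scale} and $h\le1$ show that $p+h\hd$ is within constant factors of $\omega_o$. So $r$ is within constant factors of $\omega_o/\omega_w$, and we take $\bar\omega_k=\omega_k$.

In case (iii), we take $\bar\omega_k=D^{1/4}\omega_k$. If $p\le c_2d/2$, then $r$ is within constant factors of $D^{1/4}$, and \eqref{eq:Qbound} gives the claim. If $p>c_2d/2$, both bounds in \eqref{eq:Qbound} are at most $Cp$.

Finally, let $\tau_k=\min(1,C'\bar\omega_k)$ with $C'$ large. Then $\tau_k\ge C_2(p+s_kh)$ and $Q_k(\hb_r)<c_1\tau_k/2$. On $E_w(\tau_w)\cap E_o(\tau_o)$, Lemma \ref{lem:crit}(b) yields $\|\hb_r-\beta\|_k<\tau_k\le C'\bar\omega_k$. This proves (i). Statements (ii) and (iii) follow from \eqref{eq:norms}, \eqref{eq:R} and the Cauchy--Schwarz inequality. The events used fail with total probability at most $8e^{-u}$.
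\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
The first inequality is immediate. Let $J=W/\varrho_w^2+B/\varrho_o^2$, $R=R(p,q)$ and $\delta=J^{-1}\lambda/(5R)$. Then $\lambda^\top\delta=R/5$ and $\delta^\top J\delta=1/25$. Split $X\delta=\mu^w+\mu^o$, where $\mu^w_{it}=(x_{it}-\bar x_i)^\top\delta$ and $\mu^o_{it}=\bar x_i^\top\delta$. The sizes $n_w=(\delta^\top W\delta)^{1/2}$ and $n_o=(\delta^\top B\delta)^{1/2}$ satisfy
\begin{equation}\label{eq:sizes}
n_k\le\varrho_k/5\le(\sqrt3/5)\max\{p,\ qd_k,\ d_k/\sqrt N\}.
\end{equation}

Let $P_\mu$ be the law of $\mu+\nu$ for $\mu\in\mathbb R^{NT}$. Two normal laws with a common covariance matrix and Mahalanobis distance $m$ are at total variation distance at most $m/\sqrt{2\pi}$. We have $\ave_i\,(\mu_i^k)^\top\Omega^{-1}\mu_i^k=n_k^2/d_k^2$. For every $\mu$, the laws $P_\mu$ and $P_{\mu+\mu^k}$ are therefore close in three senses.
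\begin{enumerate}
\item[(a)] They can be coupled so that the expected fraction of differing cells is at most $n_k/\sqrt\pi$. If $k=w$, or if $\se\ge\sa$, keep the $\alpha_i$ and couple $N(0,\se^2)$ maximally with $N(\mu^k_{it},\se^2)$, independently over cells. Otherwise keep the $\varepsilon_{it}$ and couple $N(0,\sa^2)$ maximally with $N(\bar x_i^\top\delta,\sa^2)$, independently over units. The bound follows from the Cauchy--Schwarz inequality and $\max(\sa,\se)\ge\sn/\sqrt2$.
\item[(b)] Maximal coupling of each unit makes the expected fraction of differing units at most $n_k/(d_k\sqrt\pi)$.
\item[(c)] Their total variation distance is at most $\sqrt N\,n_k/(d_k\sqrt\pi)$.
\end{enumerate}

Assign $\mu^k$ to (a), (b) or (c) according as the first, second or third term attains the maximum in \eqref{eq:sizes}. The corresponding bound, divided by $p$, $q$ or $1$ respectively, is at most $\sqrt{3/\pi}/5<1/5$. Let $\mu_a,\mu_b,\mu_c$ be the sums of the parts so assigned. If both parts go to the same item, we compose the couplings or use the triangle inequality, and the bounds add.

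At the parameter $\beta$, replace the responses by their coupled copy with law $P_{X\beta+\mu_a}$ if this changes at most $pNT$ cells, and otherwise do nothing. At $\beta+\delta$, replace them by their coupled copy with law $P_{X(\beta+\delta)-\mu_b}$ if this changes at most $qN$ units, and otherwise do nothing. The two target means differ by $\mu_c$. By Markov's inequality and (c), the two observed laws are at total variation distance less than $2/5$.

If both $\err(\hb;p,0)$ and $\err(\hb;0,q)$ were below $R/10$, the event $|\lambda^\top(\hb-\beta)|<R/10$ would have probability at least $3/4$ under the first law and at most $1/4$ under the second. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:price}}\label{app:price}

\begin{proof}
The function $g(r)$ is nondecreasing and $g(r)/r$ is nonincreasing. Hence $r_\lambda\in[1,\sqrt D]$, $1\le\Pi\le r_\lambda$, and $\Pi\le g(\sqrt D)/g(1)=\sqrt D/r_\lambda$. It follows that $\Pi\le D^{1/4}$. By \eqref{eq:R}, $R(p,q)=\varrho_w\,g(\varrho_o/\varrho_w)$, and this is nondecreasing in each of $\varrho_w$ and $\varrho_o$. The definition of $r_\lambda$ can be written as
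\begin{equation}\label{eq:balance}
(d/r_\lambda)\,g(1)=T^{-1/2}g(\sqrt D).
\end{equation}

Take $q=c_0/2$ and $p=qd/r_\lambda\le q$. For $N\ge4D/c_0^2$ we have $d^2/N\le p^2$ and $1/N\le q^2$. Therefore
\[
R(p,0)\le\sqrt2\,p\,g(1),\qquad R(0,q)\le\sqrt2\,qT^{-1/2}g(\sqrt D)=\sqrt2\,p\,g(1).
\]
At $(p,q)$ we have $\varrho_w\ge p$ and $\varrho_o\ge qd=pr_\lambda$, so $R(p,q)\ge p\,g(r_\lambda)=\Pi\,p\,g(1)$. Theorem \ref{thm:lower} now gives (ii), and with it the lower bound in (i).

For the upper bound, take any $p,q\le c_0/2$ and $u=4$, so that $h\le c_0$. Theorem \ref{thm:upper}(i) with $r=r_\lambda$, together with \eqref{eq:norms} and \eqref{eq:balance}, gives with probability at least $3/4$
\[
|\lambda^\top(\hb_{r_\lambda}-\beta)|\le C(p+hd/r_\lambda)\,g(r_\lambda)
=C\,\Pi\{p\,g(1)+hT^{-1/2}g(\sqrt D)\}\le2C\,\Pi\,R(p,h).
\]
Since $R(p,h)\le C\sqrt K\,R(p,q)$, this proves (i). The same comparison and Theorem \ref{thm:upper}(iii) give the bound on $L$ in (iii).

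In \eqref{eq:design}, the ratio $B/W$ is continuous in $\eta$, is at most 1 at $\eta=1$, and tends to infinity as $\eta\to0$. Choose $\eta$ with $B=\sqrt D\,W$. Then $g(r)^{-2}=W(1+\sqrt D/r^2)$, which gives $r_\lambda=D^{1/4}$ and $\Pi^2=(1+\sqrt D)/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}\label{app:random}

\begin{proof}
{\it Scheme II.} By Markov's inequality, at most $20qN$ units are replaced with probability at least $0.95$. Apply Theorem \ref{thm:upper}(ii) at the levels $(0,20q)$ with $u=4$. Here $h\le Cq$ and $W\ge\eta^2/(2\se^2)$. With probability at least $0.95-8e^{-4}>3/4$, the error is at most $Cq\se/(\eta\sqrt T)=4Cp\se$.

{\it Scheme I.} Let $Z_i$ be the median of $y_{it}/x_{it}$ over $t=1,2,3$, and estimate $\beta$ by $\med_iZ_i$. Fix $0<z\le\sn$. By symmetry we may treat unit $i$ as having $x_{it}>0$. Since $x_{it}\ge1/2$, the event $Z_i>\beta+z$ requires at least two of the three observed compound errors to exceed $z/2$.

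For the clean errors this has probability at most $1/2-c'z/\sn$, with $c'>0$ absolute. Indeed, their median $\alpha_i+\med_{t\le3}\varepsilon_{it}$ is symmetric. The summand belonging to the larger variance component has density at least a constant multiple of $1/\sn$ on $[-2\sn,2\sn]$, and the other lies in $[-\sn,\sn]$ with probability at least $1/2$.

Exactly one of the three errors is replaced with probability at most $3p$. This can matter only if the other two compound errors lie on opposite sides of $z/2$. Conditioning on the $\varepsilon_{it}$ shows that this has probability at most $\min(1,\se/\sa)\le2\se/\sn$. Two or more errors are replaced with probability at most $3p^2$, and $p\le\Gamma^{-1/2}\le\se/\sn$. Thus
\[
P(Z_i>\beta+z)\le1/2-c'z/\sn+9p\se/\sn .
\]
The lower tail is treated in the same way. Take $z=10p\se/c'$, which is at most $\sn$ for small $c$. The assumption on $N$ gives $N(p\se/\sn)^2\ge2$. By Hoeffding's inequality, the error exceeds $z$ with probability at most $2e^{-4}$.

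{\it Lower bound.} We approximate a shifted normal law by a contaminated one, a device also used by \cite{Luo2024}. Let $n=NT$, $w\in(0,1)$, $0<|m|\le w/(3\sqrt{\log n})$ and $\phi_m=\phi(\cdot-m)$. Let $G$ have density proportional to $\{\phi_m-(1-w)\phi\}_+$. The total variation distance between $(1-w)N(0,1)+wG$ and $N(m,1)$ is at most
\[
\int\{(1-w)\phi-\phi_m\}_+\ \le\ \int_{\{\phi_m<e^{-w}\phi\}}\phi\ =\ \Phi\Big(-\frac{w}{|m|}+\frac{|m|}{2}\Big)\ \le\ n^{-2}.
\]
The same holds in any dimension, with $|m|$ the Mahalanobis length of the shift.

Put $\delta=p\se/(3\eta\sqrt{\log n})$. At $\beta$, use Scheme I to imitate a shift of $\varepsilon_{it}$ by $(-1)^{i+t}\eta\delta$. Its standardized size is $p/(3\sqrt{\log n})$. At $\beta+\delta$, use Scheme II to imitate a shift of $\nu_i$ by $-(-1)^i\delta e_T$. Its Mahalanobis length is $\delta\sqrt{T/\Gamma}/\se=q/(3\sqrt{\log n})$. Both imitated panels are normal with covariance $\Omega$ in each unit and mean $x_{it}\beta+(-1)^{i+t}\eta\delta$. So the observed laws are at total variation distance at most $(NT+N)/n^2<1/2$. As in Appendix \ref{app:lower}, one of the two errors is at least $\delta/2$, which is the stated bound.
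\end{proof}

\subsection{Proof of Corollary \ref{cor:eff}}\label{app:eff}

\begin{proof}
If $\hb^\circ$ is accepted, then $Q_k(\hb^\circ)\le\hd_kh_0\le C\omega_k<c_1/2$ on the events of Appendix \ref{app:upper}. The last step of that proof therefore applies to $\widetilde\beta$.

Now let the data be clean, and put $\delta=\beta-b$. For every $v$,
\[
|U_i^k(v,b)-U_i^k(v,\beta)|\le\ave_j|\sgn(\xi_{ij}+a_{ij}^\top\delta)-\sgn(\xi_{ij})|=U_i^k(\delta,b)-U_i^k(\delta,\beta).
\]
The average of the right side over $i$ bounds $Q_k(b)-Q_k(\beta)$, and its mean is at most $\|\delta\|_k$. By Lemma \ref{lem:rad} below and symmetrization, its supremum over $\|\delta\|_k\le\tau$ has mean at most $\tau+C(d_k+\tau)\sqrt{K/N}$. Applying Appendix \ref{app:upper} with $p=q=0$ and fixed values of $u$ gives $Q_k(\beta)=O_p(d_k/\sqrt N)$. Hence $Q_k(\hb^\circ)=O_p(d_k/\sqrt N)$. By Lemma \ref{lem:scale}, $\hd\ge c_2d$ with probability tending to one, so $\hb^\circ$ is accepted with probability tending to one.

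For the GLS error $\delta$, the quantity $\delta^\top(NTW+NB/d^2)\delta$ is $\chi^2_K$. The required order then follows from \eqref{eq:norms}.
\end{proof}

\subsection{An Empirical Process Bound}\label{app:rad}

Let $\zeta_1,\zeta_2,\dots$ be independent random signs, independent of the data. We use three standard facts.
\begin{enumerate}
\item[(F1)] For independent processes $Z_i(\theta)$ and 1-Lipschitz functions $f_i$ with $f_i(0)=0$, both $E\sup_\theta|\sum_i(Z_i-EZ_i)|$ and $E\sup_\theta|\sum_i\zeta_if_i(Z_i)|$ are at most $2E\sup_\theta|\sum_i\zeta_iZ_i|$ \citep[Lemma 6.3 and Theorem 4.12]{Ledoux1991}.
\item[(F2)] For a class of sets $H$ with VC dimension at most $V\ge1$, fixed points $z_n$ and weights $w_n$, we have $E\sup_H|\sum_n\zeta_nw_n1_H(z_n)|\le C(V\sum_nw_n^2)^{1/2}$ \citep[Corollary 2.2.8 and Theorem 2.6.4]{Vaart1996}. With $V\le CK$, this covers slabs in $\mathbb R^{K+1}$, the functions $\sgn(a^\top v)$ and $\sgn(z-a^\top b)$, and their products. Each of these functions is a difference of indicators of Boolean combinations of at most four half-spaces.
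\item[(F3)] If a function of $n$ independent variables changes by at most $c$ when one variable changes, it exceeds its mean by more than $c\sqrt{nu/2}$ with probability at most $e^{-u}$ \citep{McDiarmid1989}.
\end{enumerate}

In this subsection the data are clean, and we drop the superscript $k$. We first note that
\begin{equation}\label{eq:var}
E\,U_i(v,\beta)^2\le4d_k^2,\qquad E\,S_i(\beta)^2\le d^2 .
\end{equation}
For $k=o$ and for $S_i$, this follows from $E\sgn(\nu_{it})\sgn(\nu_{it'})=(2/\pi)\arcsin\rho\in[0,\rho]$ for $t\ne t'$. For $k=w$, rows with no period in common have independent symmetric errors, and a given row shares a period with at most a fraction $4/T$ of the rows.

\begin{lemma}\label{lem:rad}
Let $\Theta$ consist of all pairs $(v,\beta)$ and all pairs $(\delta,\beta-\delta)$ with $\|\delta\|_k\le\tau$, where $\tau\ge0$. Then, with an absolute constant $C$,
\[
E\sup_{\theta\in\Theta}\big|\ave_i\zeta_iU_i(\theta)\big|\le C(d_k+\tau)\sqrt{K/N}.
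\]
\end{lemma}

\begin{proof}
If $k=o$ and $\rho>1/2$, then $d^2>1/2$. It suffices to apply (F2) for each $t$ and average. In the remaining cases $\sigma_k\le\sqrt2\,\se$. Let $M_i(\theta)=E\{U_i(\theta)\mid\alpha\}$.

Condition on $\alpha$ and $\zeta$. For $k=o$, the quantity $\ave_i\zeta_i(U_i-M_i)$ is an average of $NT$ independent centered terms. For $k=w$, write the average over pairs of periods as an average over all matchings with $\lfloor T/2\rfloor$ disjoint pairs. Each matching gives an average of $N\lfloor T/2\rfloor$ independent centered terms. In both cases, (F1), (F2) and the triangle inequality give
\begin{equation}\label{eq:fluct}
E\Big\{\sup_{v,b}\big|\ave_i\zeta_i(U_i-M_i)(v,b)\big|\ \Big|\ \alpha\Big\}\le C\sqrt{K/(NT)} .
\end{equation}
The same argument gives this bound for $S_i(b)$ in place of $U_i$.

Put $m(z)=2\Phi(z/\se)-1$. For $k=w$ we have $M_i(v,\beta)=0$. For $k=o$ we have $M_i(v,\beta)=m(\alpha_i)\ave_t\sgn(x_{it}^\top v)$, and $E\,m(\alpha_i)^2=(2/\pi)\arcsin\rho\le d^2$. Applying (F2) for each $t$ with weights $m(\alpha_i)$ gives
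\[
E\sup_v|\ave_i\zeta_iM_i(v,\beta)|\le Cd_k\sqrt{K/N}.
\]

It remains to treat $M_i(\delta,\beta-\delta)-M_i(\delta,\beta)=\ave_jf_i(a_{ij}^\top\delta)$. Here $f_i(z)=|m(\alpha_i+z)-m(\alpha_i)|$ for $k=o$, and $f_i(z)=|m(z/\sqrt2)|$ for $k=w$. These functions vanish at zero and have Lipschitz constant at most $1/\se$. Let $\Sigma=\ave_{i,j}a_{ij}a_{ij}^\top$, with pseudoinverse $\Sigma^+$. For each $j$, (F1) given $\alpha$ and the Cauchy--Schwarz inequality give
\[
E\sup_{\|\delta\|_k\le\tau}\big|\ave_i\zeta_if_i(a_{ij}^\top\delta)\big|
\le\frac{2\tau\sigma_k}{\se}\Big(\frac1N\ave_i\,a_{ij}^\top\Sigma^+a_{ij}\Big)^{1/2}.
\]
By Jensen's inequality, the average of the right side over $j$ is at most $2\sqrt2\,\tau\sqrt{K/N}$. Adding the three bounds proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:crit}}\label{app:crit}

\begin{proof}
In Steps 1 and 2 the data are clean.

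{\it Step 1: the true coefficient.} The errors are jointly symmetric, so $E\psi_l\{U_i(v,\beta)\}=0$. By (F1) and Lemma \ref{lem:rad} with $\tau=0$, we have $E\Delta_k(\beta;l)\le Cd_k\sqrt{K/N}$ for every $l$. Summing a geometric series, the supremum of $\Delta_k(\beta;l)/l$ over dyadic $l\ge d_k$ has mean at most $C\sqrt{K/N}$. One unit changes this supremum by at most $2/N$. By (F3), there is an event $E_k$ of probability at least $1-e^{-u}$ on which
\begin{equation}\label{eq:null}
\Delta_k(\beta;l)\le Clh_0\quad\text{for all dyadic }l\ge d_k .
\end{equation}

{\it Step 2: a wrong coefficient.} Define
\[
I(l,\delta)=\ave_i\big[\psi_l\{U_i(\delta,\beta-\delta)\}-\psi_l\{U_i(\delta,\beta)\}\big].
\]
Each term $\sgn(a_{ij}^\top\delta)\sgn(\xi_{ij}+s\,a_{ij}^\top\delta)$ is nondecreasing in $s$. For $z\le z'$, the difference $\psi_l(z')-\psi_l(z)$ is the length of $[z,z']\cap[-l,l]$. Hence $I(l,s\delta)$ is nondecreasing in $l$ and in $s>0$.

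Fix $l=32(d_k+\tau)$ and $\|\delta\|_k=\tau$. We claim that $E\,I(l,\delta)\ge c_1\tau$. Call a row {\it informative} if $|a_{ij}^\top\delta|\ge\kappa\tau\sigma_k$. Let $F_{ij}$ indicate that the row is informative and that $-\kappa\tau\sigma_k<\xi_{ij}\sgn(a_{ij}^\top\delta)<0$. For an informative row,
\[
\kappa\tau\phi(1)\le P(F_{ij}=1)\le\kappa\tau\phi(0).
\]
If $F_{ij}=1$, the row contributes $-1$ to $U_i(\delta,\beta)$ and $+1$ to $U_i(\delta,\beta-\delta)$. Thus $U_i(\delta,\beta-\delta)\ge U_i(\delta,\beta)+2\bar F_i$, where $\bar F_i=\ave_jF_{ij}$. If $l\ge1$, then $\psi_l$ has no effect, and (A1) gives $E\,I\ge2c_1\tau$.

Suppose that $l<1$. Then $d_k<1/32$, and so $\sigma_k\le\sqrt2\,\se$. Put $Y_i=|U_i(\delta,\beta)|+2\bar F_i$. The $i$th term of $I$ is at least $2\bar F_i1\{Y_i\le l\}$, and $EY_i\le2d_k+\tau$ by \eqref{eq:var}. Take an informative row $j$ and an error $\varepsilon_{it}$ that occurs in it. Let $Y_i'$ be $Y_i$ recomputed with an independent copy of $\varepsilon_{it}$. Then $Y_i'$ has the law of $Y_i$, and $|Y_i-Y_i'|\le8/T\le8d_k$. Conditioning on all variables except $\varepsilon_{it}$ and using Markov's inequality, we obtain
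\[
P(F_{ij}=1,\ Y_i>l)\le\sqrt2\,\kappa\tau\phi(0)\,P(Y_i'>l-8d_k)\le\frac{\sqrt2\,\kappa\tau\phi(0)}{12}\le\frac{\kappa\tau\phi(1)}2 .
\]
So $P(F_{ij}=1,\ Y_i\le l)\ge\kappa\tau\phi(1)/2$, and the claim follows from (A1).

By (F1) and Lemma \ref{lem:rad}, the supremum of $|I-EI|$ over $\|\delta\|_k=\tau$ has mean at most $Cl\sqrt{K/N}$. One unit changes it by at most $2l/N$. By (F3) and the monotonicity of $I$, there is an event $E_k(\tau)$ of probability at least $1-e^{-u}$ on which
\begin{equation}\label{eq:alt}
I(l,\delta)\ge c_1\tau-Clh_0\quad\text{for all }l\ge32(d_k+\tau)\text{ and }\|\delta\|_k\ge\tau .
\end{equation}
Since $U_i(-\delta,\beta)=-U_i(\delta,\beta)$, we also have $\Delta_k(\beta-\delta;l)\ge I(l,\delta)-\Delta_k(\beta;l)$.

{\it Step 3: contamination.} Replacing a unit changes $\Delta_k(b;l)$ by at most $2l/N$. Replacing a cell changes one $U_i$ by at most $4/T$, whatever the new regressors and response are. So a $(p,q)$-contamination changes $\Delta_k(b;l)$ by at most $2lq+4p$. From \eqref{eq:null} and \eqref{eq:alt}, the observed data satisfy, for dyadic $l$,
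\begin{align}
\Delta_k(\beta;l)&\le C_1lh+4p&&\text{if }l\ge d_k,\label{eq:U}\\
\Delta_k(b;l)&\ge c_1\tau-C_1lh-4p&&\text{if }l\ge32(d_k+\tau)\text{ and }\|b-\beta\|_k\ge\tau.\label{eq:L}
\end{align}

{\it Step 4: the criterion.} Let $l\ge s_k$ be dyadic. If $l\ge d_k$, then \eqref{eq:U} and $C_1h\le1/A$ give $\Delta_k(\beta;l)-(l-s_k)/A\le C_1s_kh+4p$. If $l<d_k$, then $s_k<d_k$, and \eqref{eq:floor} gives $\Delta_k(\beta;l)\le l\le C_*p$. This proves (a).

For (b), take $C_2\ge C_*$, and let $l$ be the smallest dyadic number that is at least $\max\{s_k,32(d_k+\tau)\}$. Suppose that $l>s_k$. Then $s_k<32(d_k+\tau)$ and $l<64(d_k+\tau)$, and either alternative in \eqref{eq:floor} forces $d_k\le\tau$. So in all cases $l\le s_k+128\tau$. By \eqref{eq:L},
\[
Q_k(b)\ge c_1\tau-C_1s_kh-4p-256\tau/A .
\]
Since $A\ge1024/c_1$, this is at least $c_1\tau/2$ when $C_2\ge16C_1/c_1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:scale}}\label{app:scale}

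\begin{proof}
Write $S_i^0$ for $S_i$ computed from the clean data. Call a unit {\it spoiled} if it is replaced or has more than $16pT$ replaced cells. Since $q\le1/16$, at most $N/8$ units are spoiled. The other units satisfy $|S_i(b)-S_i^0(b)|\le32p$ for every $b$. Note also that $s_wh\le2T^{-1/2}$.

{\it Upper bound.} By \eqref{eq:var}, $P\{|S_i^0(\beta)|>4d\}\le1/16$. By (F3), with probability at least $1-e^{-u}$, at most $N/8$ units have $|S_i^0(\beta)|>4d$. Then $\med_i|S_i(\beta)|\le4d+32p$. Taking $b=\beta$ in \eqref{eq:dhat} and using Lemma \ref{lem:crit}(a) gives $\hd\le C(d+p)$.

{\it Lower bound.} The constants $C$ below do not depend on $c_2$, which we choose at the end. We may assume that $T^{-1/2}<c_2d$ and $p<c_2d$, since otherwise there is nothing to prove. For $c_2\le1/2$ this gives $\rho\ge d^2-1/T\ge d^2/4$, and hence $d\se\le2\sa$.

We use three more events, each of probability at least $1-e^{-u}$.

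The first is $E_w(\tau_0)$ with $\tau_0=\max(3C_2,2/c_1)\,c_2d$. Here $C_2$ is the constant of Lemma \ref{lem:crit} for $C_*=0$, and $c_2$ is small enough that $\tau_0\le1$.

The second is
\[
V:=\sup_b\ \ave_i\big|S_i^0(b)-E\{S_i^0(b)\mid\alpha\}\big|\le CT^{-1/2}.
\]
To bound its probability, condition on $\alpha$. Each term has mean at most $T^{-1/2}$, so (F1) and \eqref{eq:fluct} give $E(V\mid\alpha)\le T^{-1/2}+C\sqrt{K/(NT)}$. One error $\varepsilon_{it}$ changes $V$ by at most $2/(NT)$, and (F3) applies.

The third is that, for every $\delta$, fewer than $N/4$ units satisfy $|\alpha_i+\bar x_i^\top\delta|\le\sa/8$. Each unit does so with probability at most $1/10$. By (F1)--(F3), the largest fraction over $\delta$ is at most $1/10+Ch_0<1/4$ with the required probability.

On these events and $E_w$, suppose that $\hd<c_2d$. Let $b$ attain the minimum in \eqref{eq:dhat}, and put $\delta=\beta-b$. Then $Q_w(b)<c_2d\le c_1\tau_0/2$ and $C_2(p+s_wh)\le\tau_0$. So $\|\delta\|_w<\tau_0$ by Lemma \ref{lem:crit}(b). With $m$ as in Appendix \ref{app:rad}, we have $E\{S_i^0(b)\mid\alpha\}=\ave_tm(\alpha_i+x_{it}^\top\delta)$ for each fixed $b$, and $m$ has Lipschitz constant at most $1/\se$. Therefore
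\[
\ave_i\big|S_i^0(b)-m(\alpha_i+\bar x_i^\top\delta)\big|\le V+\|\delta\|_w\le Cc_2d .
\]
All but $N/8$ of these terms are at most $8Cc_2d$. At least $N/2$ units have $|S_i(b)|<c_2d$, and at most $N/8$ units are spoiled. Hence at least $N/4$ units satisfy $|m(\alpha_i+\bar x_i^\top\delta)|\le Cc_2d$. For small $c_2$, these units satisfy
\[
|\alpha_i+\bar x_i^\top\delta|\le Cc_2d\se\le2Cc_2\sa\le\sa/8 .
\]
This contradicts the third event, so $\hd\ge c_2d$.
\end{proof}

\end{document}
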